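# ON THE GREATEST NUMBER OF FACES WHICH A CENTRALLY SYMMETRIC POLYTOPE CAN HAVE, WHEN THE NUMBER OF ITS VERTICES IS LITTLE MORE THAN TWICE ITS DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $n$ observations depend on $d-1$ unknown elements, and let their errors $e_1,\dots,e_n$ be of the first degree in these elements. The inequalities $z\ge\pm e_i$ define the polyhedron on which Cauchy descends to make the greatest error a minimum, and he bounds the number of his tests by the number of its vertices.¹ Let $v_i\in\mathbb R^d$ be the list of coefficients of $e_i$. For data in general position, the polyhedron has half as many vertices as the centrally symmetric polytope

$$P=\operatorname{conv}(\pm v_1,\dots,\pm v_n)$$

has facets. Counting these vertices with the symmetry taken into account thus leads to the upper bound problem for symmetric polytopes: *to find the greatest number $F(d,n,k)$ of faces of dimension $k-1$ in a centrally symmetric $d$-polytope with $2n$ vertices.* Without symmetry the problem was solved by McMullen. With symmetry, Novik's survey records that even a plausible conjecture is lacking.²

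I solve it asymptotically, for faces of every dimension, when $n/d$ tends to $1$. Put

$$c=n-d\ge1,\qquad m=\frac nc,\qquad \mu_c=\frac{\sqrt c\;\Gamma(c/2)}{\sqrt\pi\;\Gamma((c+1)/2)} .$$

All limits are taken as $m\to\infty$. The symbol $o(c)$ denotes a quantity whose ratio to $c$ tends to zero, uniformly in all other data. Thus $e^{o(c)}=1+o(1)$ when $c$ is fixed. Let $\chi_c$ be the length of a standard Gaussian vector in $\mathbb R^c$, and for $c\le j\le n$ put

$$\Psi(j)=\mathbb P\Big(\chi_c\le\frac{\mu_c}{\sqrt n}\,\big[j(j-1)\cdots(j-c+1)\big]^{1/c}\Big).$$

The result, which is Theorem VI, is

$$F(d,n,k)=e^{o(c)}\,2^k\binom nk\,\Psi(n-k)\qquad(1\le k\le d).\tag{1}$$

For fixed $c$, one polytope attains all these values at once, up to a factor $1+o(1)$. It plays here the part of the cyclic polytope.

The case of facets with $c=1$ follows from O'Neil's theorem on the edges of a cube cut by a hyperplane.³ For $c\ge2$, the best earlier asymptotic bound known to me is that of Adin and Stanley, which holds for all symmetric simplicial spheres and which Novik and Zheng showed to be sharp for spheres.⁴ It will be seen that polytopes reach the fraction $e^{o(c)}\mu_c^{\,c}$ of that bound on facets, and no more. McMullen and Shephard, and then Schneider, studied the neighborliness of polytopes in this range. Lonke and Donoho counted the faces of random ones.⁵

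We first give the question another form.

1° Face numbers do not decrease under a sufficiently small displacement of the vertices.⁶ We may therefore suppose the $v_i$ generic.

2° The map $\xi\mapsto(\langle v_i,\xi\rangle)_i$ carries the polar of $P$ onto $Q=L\cap[-1,1]^n$, where $L$ is a subspace of codimension $c$. Write

$$L=\Big\{x:\sum x_ia_i=0\Big\},\qquad a_1,\dots,a_n\in\mathbb R^c .$$

The $a_i$ form the *diagram* of $P$. Being generic, it is in *general position*: any $c$ of the $a_i$ are independent, and $L$ meets no face of the cube of dimension less than $c$. All diagrams below are supposed to be so.

3° A vertex of $Q$ then has exactly $d$ coordinates equal to $\pm1$, and these are linear coordinates on $L$. Hence $Q$ is simple, and its faces of dimension $j-c$ correspond to the $j$-faces of the cube met by $L$. Let $\pi_j$ be the proportion of $j$-faces that are met. The number of $(k-1)$-faces of $P$ is

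$$2^k\binom nk\pi_{n-k}.\tag{2}$$

4° Choose uniformly a set $J$ of $j$ indices, and independent signs $\sigma_i$. Then

$$\pi_j=\mathbb P(X\in Z_J),\qquad X=\sum_{i\notin J}\sigma_ia_i,\qquad Z_J=\sum_{i\in J}[-a_i,a_i].\tag{3}$$

Two things prevent us from treating $X$ as Gaussian. When $j$ is small, $Z_J$ is so small that arithmetical relations among the $a_i$ affect the probability. Moreover the $a_i$ may be of very different magnitudes. Theorem I removes the first obstacle, and Theorem IV the second. Throughout,

$$\ell=\log m,\qquad j_0=\big\lceil \ell^{-2/3}\sqrt{cn}\,\big\rceil ,$$

so that $j_0/c\to\infty$ and $j_0^2/n=o(c)$.

**THEOREM I.** — *For every diagram, and for $c\le j\le j_0$,*

$$e^{-o(c)}\binom jc\pi_c\;\le\;\pi_j\;\le\;e^{o(c)}\binom jc\big(\pi_c+m^{-c}\big).$$

*Demonstration.* — Put $r=j-c$. Take a generic linear function on $L$, and let $u(x)$ be the number of edges of $Q$ that rise from the vertex $x$. Each $r$-face has one lowest vertex, and $x$ is the lowest vertex of $\binom{u(x)}r$ such faces. Since $\binom nj\binom jc=\binom nc\binom dr$, we obtain

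$$\frac{\pi_j}{\binom jc}=\frac1{2^d\binom nc}\sum_x\omega(u(x)),\qquad \omega(u)=2^r\binom ur\Big/\binom dr .\tag{4}$$

The sum has $2^d\binom nc\pi_c$ terms.

The mean of $u(x)$ is $d/2$, because each edge rises from one of its two ends. The function $\omega$ is convex and nondecreasing on the nonnegative integers. Its mean is therefore at least

$$\omega(\lfloor d/2\rfloor)\ge\prod_{i=0}^{r-1}\frac{d-1-2i}{d-i}=e^{-O(r^2/d)}=e^{-o(c)} .$$

This proves the first inequality.

For the second, put $Y=2u(x)-d$, so that $\omega(u)\le(2u/d)^r\le e^{rY/d}$. Let $y_0=2\sqrt{dc\ell}$. Since $ry_0/d=O(c\ell^{-1/6})$, the vertices with $Y\le y_0$ contribute at most $e^{o(c)}\pi_c$ to (4).

To bound the others, fix the set of the $d$ coordinates equal to $\pm1$. In these coordinates the linear function is $\sum\alpha_ix_i$, with every $\alpha_i\ne0$. A vertex with signs $\sigma_i$ has $Y=-\sum\sigma_i\operatorname{sgn}\alpha_i$. Summing over all choices of signs, whether they give vertices or not, we bound the remaining contribution by

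$$\mathbb E\big[e^{rY/d};\,Y>y_0\big]\le\big(\mathbb Ee^{2rY/d}\big)^{1/2}\,\mathbb P(Y>y_0)^{1/2}\le e^{r^2/d-y_0^2/(4d)}=e^{o(c)}m^{-c}.$$

QED

*Geometric interpretation.* — The number of vertices of a section of the cube is almost determined by the number of its faces of a much higher dimension.⁷ The latter depends on the large bodies $Z_J$, for which the arithmetic of the $a_i$ no longer matters.

For a positive definite matrix $S$ and $0<\lambda<1$, put

$$W_S(y)=\exp\big(-\tfrac\lambda2\,y^{T}S^{-1}y\big).$$

**THEOREM II.** — *Let $S'=S+aa^T$ and $\tau=a^TS'^{-1}a$. Then for all $y$*

$$\tfrac12W_S(y+a)+\tfrac12W_S(y-a)\le\rho\,W_{S'}(y),$$

*where one may take: 1° $\rho=e^{-\tau/4}$, if $\lambda=1/2$; 2° $\rho=(\det S/\det S')^{\lambda/2}$, if $\tau\le1-\lambda$.*

*Demonstration.* — Choose coordinates in which $S'=I$ and $a=(\sqrt\tau,0,\dots,0)$. Then $S=\operatorname{diag}(1-\tau,1,\dots,1)$. Put $z=\sqrt\tau\,y_1$ and $q=\lambda/(1-\tau)$. The identity

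$$\frac{(y_1\pm\sqrt\tau)^2}{1-\tau}-y_1^2=\frac{(z\pm1)^2}{1-\tau}-1$$

shows that the left side of the asserted inequality, divided by $W_{S'}(y)$, equals

$$e^{\lambda/2}\cdot\tfrac12\big(e^{-q(z+1)^2/2}+e^{-q(z-1)^2/2}\big).$$

The last average is nonincreasing in $q$. It equals $e^{-q/2-qz^2/2}\cosh(qz)$, which is at most $e^{-q/2}$ when $q\le1$. We may thus take

$$\rho=\exp\Big(-\tfrac12\min\Big\{\frac{\lambda\tau}{1-\tau},\,1-\lambda\Big\}\Big).$$

This gives 1°. It also gives 2°, because $e^{-\tau/(1-\tau)}\le1-\tau=\det S/\det S'$. QED

*Remark.* — Since $y$ is arbitrary, the inequality can be applied successively to several vectors with independent signs, and the factors $\rho$ multiply.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^c$, and $\Omega$ the unit ball. The *width* of a compact convex set $K$ is $w(K)=\int\max_{x\in K}\langle g,x\rangle\,d\gamma(g)$. It is additive under Minkowski sums and unchanged by translation, and

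$$w(Z_J)=\sqrt{2/\pi}\sum_{i\in J}|a_i|,\qquad w(\Omega)=\mathbb E\chi_c\in\big[\sqrt{2c/\pi},\,\sqrt c\,\big].$$

Let $H(w)=\mathbb P(\chi_c\le w/\mathbb E\chi_c)$ be the measure of the centered ball of width $w$. The next statement is classical.

**THEOREM III.** — *Every nonempty compact convex set satisfies $\gamma(K)\le H(w(K))$ and $(2\pi)^{-c/2}\operatorname{vol}K\le e^{w(K)}$.*

*Demonstration.* — The measure $\gamma$ is log-concave and invariant under orthogonal maps. A Minkowski mean of orthogonal images of $K$ therefore has measure at least $\gamma(K)$. Means of independent uniformly random images converge to the centered ball of the same width, which proves the first inequality.

Apply it to $\varepsilon K$ and let $\varepsilon\to0$. Since $\gamma(\sqrt c\,\Omega)\le1$, we have $(2\pi)^{-c/2}\operatorname{vol}\Omega\le(e/c)^{c/2}$. Hence $(2\pi)^{-c/2}\operatorname{vol}K\le(e\,w(K)/c)^c\le e^{w(K)}$. QED

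*Remark.* — A change of scale gives

$$H(xw)\le x^cH(w)\qquad(x\ge1).\tag{5}$$

Put $w_j=\sqrt{2/\pi}\;j\sqrt{c/n}$. Since $\mu_c=\sqrt{2c/\pi}/\mathbb E\chi_c$, we have $H(w_j)=\mathbb P(\chi_c\le\mu_cj/\sqrt n)$. By (5) and $j_0/c\to\infty$,

$$\Psi(j)=e^{o(c)}H(w_j)\qquad(j\ge j_0).\tag{6}$$

Markov's inequality gives $H(2c)\ge3/4$, so (5) also yields

$$H(w_j)\ge e^{-O(c\log\ell)}\qquad(j\ge j_0).\tag{7}$$

**THEOREM IV.** — *For every diagram, and for $j_0\le j\le n$, one has $\pi_j\le e^{o(c)}H(w_j)$.*

*Demonstration.* — Put $t=j/\sqrt{cn}$, so that $w_j=\sqrt{2/\pi}\,tc$. If $t>\ell$, then $H(w_j)=1-o(1)$ and there is nothing to prove. Suppose that $\ell^{-2/3}\le t\le\ell$, and put

$$\theta=\ell^{-6},\qquad s=\lceil c\ell^{8}\rceil,\qquad p=\frac j{n-s}.$$

For large $m$,

$$p\sqrt{cn}\le(1+1/\ell)\,tc,\qquad sp\le c\,m^{-1/2+o(1)}.\tag{8}$$

For a set $B$ of indices write $S_B=\sum_{i\in B}a_ia_i^T$. We uncover part of the random set $J$ as follows.⁸ At first $B$ contains all the indices. As long as fewer than $s$ indices have been examined, and some unexamined $i$ satisfies $a_i^TS_B^{-1}a_i>\theta$, examine the least such $i$. If $i\in J$, keep it in $B$; otherwise delete it. Since $B$ always contains $J$, the matrix $S_B$ remains invertible.

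At the end, let $h$ be the number of examined indices that were kept, $D$ the set deleted, and $U$ the set unexamined. The event in (3) is invariant under linear changes of coordinates. We make such a change, depending only on the record of the examinations, so that the final $S_B$ is $I$. Then $|a_i|\le1$ for $i\in B$, and $\sum_B|a_i|^2=c$, whence $\sum_B|a_i|\le\sqrt{cn}$. With $R=\sum_{i\in J\cap U}|a_i|$ we have

$$w(Z_J)\le\sqrt{2/\pi}\,(h+R).\tag{9}$$

Each examined index belongs to $J$ with conditional probability at most $p$. By (8),

$$\mathbb E\,x^h\le e^{spx}=e^{o(c)}\qquad\text{for }1\le x\le m^{1/4}.\tag{10}$$

Given the record, $J\cap U$ is a uniform subset of $U$ of size $j-h$. It contains any given set $T$ with probability at most $p^{|T|}$. Expanding the product $\prod_{i\in J\cap U}\big(1+(e^{x|a_i|}-1)\big)$, we find for $x\ge0$

$$\mathbb E\big[e^{xR}\mid\text{record}\big]\le\exp\Big(p\sum_{i\in U}(e^{x|a_i|}-1)\Big).\tag{11}$$

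There are two cases, and $J$ alone decides between them.

1° *The number of indices examined is $s$.* Apply the first part of Theorem II, starting from $S=I$ and restoring the deleted vectors in the reverse order of their deletion. At each step, $S'$ is the matrix that was used when that vector was examined, so $\tau>\theta$. Hence, for every $y$,

$$\mathbb E_\sigma\exp\Big(-\tfrac14\Big|y-\sum_{i\in D}\sigma_ia_i\Big|^2\Big)\le e^{-\theta(s-h)/4}.$$

Let $G$ be an independent centered Gaussian vector of covariance $2I$. By conditioning on the other signs, we see that the density of $X+G$, given $J$, is at most $(2\pi)^{-c/2}e^{-\theta(s-h)/4}$. Also $\mathbb P(|G|\le2\sqrt c)\ge1/2$. Theorem III and (9) give

$$\mathbb P(X\in Z_J\mid J)\le2\,\mathbb P\big(X+G\in Z_J+2\sqrt c\,\Omega\mid J\big)\le2e^{-\theta s/4+2h+R+2c}.$$

By (11) and (8), the conditional mean of $e^R$ is at most $e^{2p\sqrt{cn}}\le e^{3c\ell}$. Using (10) and $\theta s\ge c\ell^2$, we conclude that this case contributes at most $e^{-c\ell^2/5}$ to $\pi_j$. By (7), that is $o(H(w_j))$.

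2° *Fewer than $s$ indices are examined.* Then $|a_i|\le\ell^{-3}$ for all $i\in U$. Take $x=\ell^2$ in (11), and use $e^z-1\le z(1+z)$ for $0\le z\le1$. The right side of (11) is then at most $\exp(\ell^2(1+3/\ell)tc)$. Consequently

$$R\le(1+\ell^{-1/2})\,tc,\tag{12}$$

except with conditional probability at most

$$\exp\big(-\ell^2tc\,(\ell^{-1/2}-3/\ell)\big)\le\exp(-c\ell^{5/6}/2).$$

This too is $o(H(w_j))$. We may therefore fix a set $J$ satisfying (12). Fix also the signs in $D$, which merely translate $X$, and put $X'=\sum_{i\in U\setminus J}\sigma_ia_i$.

Let $\beta=\ell^{-4}$ and $\lambda=1-\ell^{-2}$. Apply the second part of Theorem II to the vectors of $U\setminus J$, starting from $S=\beta I$. This is permitted, since at each step $\tau\le\theta/\beta=1-\lambda$. The final matrix is

$$S^*=(1+\beta)I-S_J,$$

and the determinants telescope:

$$\mathbb E_\sigma\,e^{-\lambda|y-X'|^2/(2\beta)}\le\Big(\frac{\beta^c}{\det S^*}\Big)^{\lambda/2}e^{-\lambda|y|^2/(2+2\beta)}.$$

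Let $G$ now have covariance $(\beta/\lambda)I$. The last inequality says that the density of $X'+G$ is at most

$$M=(1+\beta)^{c/2}\,\beta^{-(1-\lambda)c/2}\,(\det S^*)^{-\lambda/2}$$

times the centered Gaussian density of covariance $\frac{1+\beta}\lambda I$.

The first two factors of $M$ are $e^{o(c)}$. The eigenvalues of $S_J$ lie in $[0,1]$, and on that interval $\log(1+\beta-x)\ge x\log\beta$ by concavity. Hence $\det S^*\ge\beta^{\operatorname{tr}S_J}$. By (12),

$$\operatorname{tr}S_J\le h+\ell^{-3}R\le h+2c\ell^{-2},$$

and so $M\le e^{o(c)}\ell^{2h}$.

By Markov's inequality, $|G|\le\sqrt c\,\ell^{-3/2}$ with probability $1-o(1)$. By (9), (12) and $t\ge\ell^{-2/3}$, the body $Z_J+\sqrt c\,\ell^{-3/2}\Omega$ has width at most

$$w_j\Big(1+o(1)+\frac h{tc}\Big).$$

Apply Theorem III to the appropriate translate of this body; as $(1+\beta)/\lambda\ge1$, rescaling to the standard Gaussian only reduces its width. With (5) we obtain

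$$\mathbb P(X\in Z_J\mid J)\le e^{o(c)}H(w_j)\,\big(\ell^2e^{1/t}\big)^h .$$

Finally $\ell^2e^{1/t}\le\ell^2e^{\ell^{2/3}}\le m^{1/4}$, so by (10) the last factor has mean $e^{o(c)}$. QED

We turn to the diagrams that attain this bound. For fixed $c$, call a sequence of diagrams *even* if $a_i=\sqrt{c/n}\;b_i$, where $\max_i\big||b_i|-1\big|\to0$ and the empirical distribution of the $b_i$ tends to the uniform distribution on the unit sphere. A small perturbation puts such diagrams in general position.

**THEOREM V.** — *1° If $c$ is fixed, even diagrams satisfy $\pi_j\ge(1-o(1))H(w_j)$ for all $j\ge j_0$ at once.*

*2° If $c\to\infty$, and the $a_i$ are independent centered Gaussian vectors of covariance $I/n$, then for $j\ge j_0$*

$$\mathbb E\pi_j\ge(1-o(1))\,H\big((1-o(1))w_j\big)\ge e^{-o(c)}H(w_j).$$

*Demonstration.* — The support function of $Z_J$ in the unit direction $\xi$ is $\sum_{i\in J}|\langle a_i,\xi\rangle|$.

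1° Suppose first that $j\le\ell\sqrt{cn}$. The mean of $|\langle b,\xi\rangle|$ over the sphere is $\mu_c/\sqrt c$. Since $j\to\infty$, Chebyshev's inequality shows that $j^{-1}\sum_{i\in J}|\langle b_i,\xi\rangle|$ tends to this number in probability. The convergence is uniform in $\xi$, because these functions have a common Lipschitz constant. Thus, for all but a proportion $o(1)$ of the sets $J$,

$$Z_J\supset(1-o(1))\,\frac{\mu_cj}{\sqrt n}\,\Omega .\tag{13}$$

Given $J$, the covariance of $X$ is $I+o(1)$, and $\sum|a_i|^3=O(n^{-1/2})$. By the Berry–Esseen theorem for convex sets,⁹ and by (5), $X$ falls in the ball (13) with probability at least $(1-o(1))H(w_j)-O(n^{-1/2})$. The last term is negligible by (7).

At $j=\lfloor\ell\sqrt{cn}\rfloor$ this bound is $1-o(1)$. Since $\pi_j$ is nondecreasing in $j$, the assertion holds for larger $j$ as well.

2° The diagram is almost surely in general position. Fix $J$ and the signs. The support function has mean $j\sqrt{2/(\pi n)}$. By symmetrization and contraction,⁹ the expectation of its greatest deviation from this mean is at most $4\sqrt{jc/n}$. The relative deviation is therefore $O(\sqrt{c/j})=o(1)$. Since $\mu_c\to\sqrt{2/\pi}$, inclusion (13) holds with probability $1-o(1)$. The vector $X$ is independent of $Z_J$ and is Gaussian of covariance $(1-j/n)I$. The result follows, its last inequality from (5). QED

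**THEOREM VI.** — *Let $c=n-d\ge1$. As $n/c\to\infty$, uniformly in $c$ and in $1\le k\le d$,*

$$F(d,n,k)=e^{o(c)}\,2^k\binom nk\,\Psi(n-k).$$

*If $c$ is fixed, the polytopes with even diagrams have $(1-o(1))F(d,n,k)$ faces of dimension $k-1$, for all $k$ at once.*

*Demonstration.* — Put $j=n-k$; by (2) we must compare $\pi_j$ with $\Psi(j)$. For $j\le j_0$, the ball defining $\Psi(j)$ has squared radius $o(c)$. The Gaussian density is constant on it up to a factor $e^{o(c)}$, and so

$$\Psi(j)=e^{o(c)}\binom jc\Psi(c),\qquad \Psi(c)=e^{o(c)}\,\frac{\mu_c^{\,c}\;c!}{(2n)^{c/2}\,\Gamma(1+c/2)} .\tag{14}$$

In particular $\Psi(c)=e^{O(c)}m^{-c/2}$, so that $m^{-c}$ is negligible beside $e^{-o(c)}\Psi(c)$.

For $j\ge j_0$, Theorem IV and (6) give $\pi_j\le e^{o(c)}\Psi(j)$. The first inequality of Theorem I at $j=j_0$, with (14), then gives $\pi_c\le e^{o(c)}\Psi(c)$. The second inequality of Theorem I extends the bound to all $j\le j_0$. This proves the upper estimate.

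For the lower estimate it suffices, by passing to subsequences, to treat the cases where $c$ is fixed and where $c\to\infty$. In both, Theorem V provides for each $j\ge j_0$ a diagram with $\pi_j\ge e^{-o(c)}\Psi(j)$. Take the diagram belonging to $j_0$. The second inequality of Theorem I gives $\pi_c\ge e^{-o(c)}\Psi(c)$, and the first then gives $\pi_j\ge e^{-o(c)}\Psi(j)$ for all $j\le j_0$. For fixed $c$, the same even diagram serves for every $j$.

It remains to see that there are exactly $2n$ vertices. For an even diagram, the sum of all the segments $[-a_i,a_i]$ but one contains a ball of radius of order $\sqrt n$. Hence $\pi_{n-1}=1$, and all the $\pm v_i$ are vertices. If another of our polytopes has too few vertices, add pairs of opposite points just beyond opposite facets. This decreases no face number. QED

*Corollary I.* — Take $k=d$ and use (14). As $n/c\to\infty$, the greatest number of facets is

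$$F(d,n,d)=e^{o(c)}\;\mu_c^{\,c}\;2^d\,\frac{(n/2)^{c/2}}{\Gamma(1+c/2)} .\tag{15}$$

Half of this is the greatest number of vertices of Cauchy's polyhedron, for $n$ observations in general position and $d-1$ elements.

For even $d$, the greatest number of facets of a symmetric simplicial $(d-1)$-sphere with $2n$ vertices is $2^d\binom{n/2}{d/2}$.⁴ This is (15) without the factor $\mu_c^{\,c}$, which therefore measures what convexity costs. For $c=1,2,3$ its values are

$$1,\qquad\frac8{\pi^2},\qquad\frac{3\sqrt3}8,$$

and for large $c$ it is asymptotic to $e^{1/4}(2/\pi)^{c/2}$.

*Geometric interpretation.* — Formula (15) is also the greatest number of $c$-faces of the $n$-cube that a subspace of codimension $c$ in general position can meet. For hyperplanes it gives O'Neil's $(1+o(1))\,2^{n-1}\sqrt{2n/\pi}$ edges. In codimension two it gives $(1+o(1))\,2^nn/\pi^2$ squares.

*Corollary II.* — Let $c\to\infty$ and $n/c\to\infty$, and fix $0<\varepsilon<1$. Consider the recovery of a vector of $\mathbb R^n$ with $k\le d$ nonzero entries, by minimizing the $\ell_1$ norm subject to $d$ linear measurements. *If*

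$$n-k\le(1-\varepsilon)\sqrt{\pi cn/2},$$

*then every real $d\times n$ matrix recovers uniquely at most a proportion $e^{-\kappa c}$ of the signed supports, where $\kappa=\kappa(\varepsilon)>0$. If $n-k\ge(1+\varepsilon)\sqrt{\pi cn/2}$, a Gaussian matrix recovers on average a proportion $1-o(1)$.*

Indeed, let $v_i$ be the columns. Unique recovery means that the columns of the support are independent, and that some linear form takes the prescribed signs on them and has absolute value less than $1$ on the others. This condition survives a small perturbation, so we may assume general position. The proportion recovered is then $\pi_{n-k}$. In the first case it is at most $e^{o(c)}\,\mathbb P(\chi_c\le(1-\varepsilon/2)\sqrt c)$. The second case, which agrees with Donoho's known threshold,⁵ follows from Theorem V, 2°, since $L$ is there a uniformly random subspace. Thus, as $d/n\to1$, no choice of matrix improves the leading term of the Gaussian threshold for $n-k$.

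*Remark.* — When $c$ grows, (1) determines $F$ only up to the factor $e^{o(c)}$, and simultaneous attainment has been proved only for fixed $c$. Nothing is asserted here when $n/d$ stays away from $1$.

---

¹ A. Cauchy, *Bulletin de la Société Philomatique* (1824), 92–99, where the count is made for two elements. For the correspondence with $P$, make the $e_i$ homogeneous by a variable $x_0$. The cone $z\ge|e_i|$ has Cauchy's polyhedron as its section $x_0=1$, and the polar of $P$ as its section $z=1$. In general position, half of its extreme rays have $x_0>0$.

² P. McMullen, *Mathematika* 17 (1970), 179–184. I. Novik, *A tale of centrally symmetric polytopes and spheres*, arXiv:1711.09310, §4, which also asks whether one polytope maximizes all face numbers. For bounds when the vertices are very numerous, see A. Barvinok and I. Novik, *Discrete Comput. Geom.* 39 (2008), 76–99, and A. Barvinok, S. J. Lee and I. Novik, ibid. 49 (2013), 429–443.

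³ P. E. O'Neil, Hyperplane cuts of an $n$-cube, *Discrete Math.* 1 (1971).

⁴ For the bound of Adin and Stanley see Novik's survey, §§5–6. For its sharpness see I. Novik and H. Zheng, Highly neighborly centrally symmetric spheres, *Adv. Math.* 370 (2020). The extremal $h$-polynomial agrees with $(1+x)^n(1-x)^{-c}$ up to degree $d/2$. For even $d$, the number of facets is thus the coefficient of $x^{d/2}$ in $(1+x)^{n+1}(1-x)^{-c-1}$. The substitution $y=x/(1+x)^2$ turns it into the coefficient of $y^{d/2}$ in $(1-4y)^{-1-c/2}$, which is $2^d\binom{n/2}{d/2}$.

⁵ P. McMullen and G. C. Shephard, Diagrams for centrally symmetric polytopes, *Mathematika* 15 (1968), to whom the diagrams are due. R. Schneider, Neighbourliness of centrally symmetric polytopes in high dimensions, ibid. 22 (1975). Y. Lonke, On random sections of the cube, *Discrete Comput. Geom.* 23 (2000). D. L. Donoho, ibid. 35 (2006), 617–652.

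⁶ This is the lower semicontinuity theorem of Eggleston, Grünbaum and Klee; see B. Grünbaum, *Convex Polytopes*, §5.3.

⁷ Counting faces by their lowest vertex is the classical method of the $h$-vector. Nikulin and Khovanskii used it to compare the numbers of faces of different dimensions in simple polytopes, and the first inequality of Theorem I is of that kind.

⁸ The alternative between many dominant vectors and a regular remainder is modelled on the critical index of R. Servedio, *Comput. Complexity* 16 (2007), used in several dimensions by Gopalan, O'Donnell, Wu and Zuckerman (2010). Here it is combined with the gradual uncovering of $J$ and with Theorem II, so as to preserve the constant as $c$ grows.

⁹ Two published results are used in Theorem V. (a) If independent centered vectors $X_i\in\mathbb R^c$ have total covariance $I$, then $|\mathbb P(\sum X_i\in K)-\gamma(K)|\le Cc^{1/4}\sum\mathbb E|X_i|^3$ for every convex $K$, with $C$ absolute: V. Bentkus, A Lyapunov-type bound in $\mathbb R^d$, *Theory Probab. Appl.* 49 (2005). (b) For independent integrable vectors $a_i$ and independent signs $\varepsilon_i$,

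$$\mathbb E\sup_{|\xi|=1}\Big|\sum\big(|\langle a_i,\xi\rangle|-\mathbb E|\langle a_i,\xi\rangle|\big)\Big|\le4\,\mathbb E\Big|\sum\varepsilon_ia_i\Big| :$$

M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Lemma 6.3 and Theorem 4.12.
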